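# The optimal exponent for estimating a fractional Brownian mean function from one dated and many misaligned data sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of how much can be gained by pooling misaligned paleoclimatic data sets. The mean function is a standard fractional Brownian path with known Hurst index $H\in(0,1)$, observed with independent Gaussian errors. One data set, of size $n_1$, is correctly dated. The others are subject to unknown bi-Lipschitz time transformations, which may depend on the path. Let $n$ be the size of the largest data set, and let the number of data sets be at most a power of $n$. We show that the smallest attainable integrated mean squared error, maximized over the transformations and then averaged over the path, is
$$
\min\Big\{\big(n_1^{H+1}n^{H/(2H+1)}\big)^{-2H/(2H^2+4H+1)},\ n^{-2H^2/(2H+1)^2}\Big\}
$$
up to a factor $n^{o(1)}$. Thus a single misaligned data set improves the exponent if it is polynomially denser than the dated one, while all the remaining data sets together do not improve it further. The estimator uses the roughness of the path as a clock. The lower bound rests on a Remez-type inequality for polynomials evaluated at time transformations of a rough function.

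## 1 Introduction

The ice cores from Vostok and EPICA Dome C record the same history of the atmosphere (Petit et al., 1999; Lüthi et al., 2008), on time scales that disagree. Such data sets have to be registered before they are pooled. Available methods include shape invariant modelling (Kneip and Engel, 1995), dynamic time warping (Wang and Gasser, 1997), smooth monotone transformation (Ramsay and Li, 1998) and matching of local variation (Chakraborty and Panaretos, 2021).

Bhaumik and Sengupta (2017) argued that one of the data sets should supply the time scale. They proved the consistency of a pooled kernel estimator, and computed its mean squared error for the hypothetical case of a known transformation. They also raised the prospect of pooling more than two data sets. In their data analysis, pooling helped for only one variable out of three. This leaves open how much *any* method can gain when the transformations are unknown.

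We study this question in the model
$$
\begin{aligned}
y_{1j}&=m(t_j)+\epsilon_{1j}, && j=1,\dots,n_1,\\
y_{ij}&=m(g_i(j/n_i))+\epsilon_{ij}, && j=1,\dots,n_i,\quad i=2,\dots,k.
\end{aligned}\tag{1}
$$
The dates $t_j$ are observed and uniformly distributed, and the errors are Gaussian. Each $g_i$ is an unknown member of the class $\mathbb G$ of increasing bijections of $[0,1]$ with difference quotients in $[1/L,L]$, where $L>1$ is fixed.

Climate records have approximately power-law spectra over wide ranges of frequency (Huybers and Curry, 2006). Accordingly, we take $m$ to be a fractional Brownian motion. The accumulation of ice itself depends on the climate, so we assume no independence between $m$ and the $g_i$. Our criterion is
$$
R=\inf_{\hat m}\ E\Big[\sup_{g_2,\dots,g_k\in\mathbb G}E_{m,g}\int_0^1(\hat m(t)-m(t))^2dt\Big].\tag{2}
$$
Here $E_{m,g}$ averages over the dates and errors, and $E$ averages over $m$. Let $n=\max_i n_i$. We prove that if $k$ is at most a power of $n$, then $R=\rho\,n^{o(1)}$, where
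$$
\rho=\min\Big\{\big(n_1^{H+1}n^{H/(2H+1)}\big)^{-2H/(2H^2+4H+1)},\ n^{-2H^2/(2H+1)^2}\Big\}.\tag{3}
$$

Optimal rates for pooling are known when the transformations are shifts (Bigot and Gendre, 2013; Bandeira, Rigollet and Weed, 2017), and when two regression functions differ additively (Cai and Pu, 2024). It is also known that a noiseless rough path carries its own time scale. This goes back to Chacon et al. (1981) for Brownian motion; see Picard (2008) and Das et al. (2023) for the fractional case. With noisy data, time changes have been estimated in semimartingale models (Zhang, 2006; Bull, 2014), and the scale of a fractional Brownian motion by Gloter and Hoffmann (2007). These results do not cover a general $g_i$ that depends on the path. We know of no earlier determination of the exponent of (2) for any $H$.

## 2 Limitations of Replication under Misalignment

Under unknown shifts, a generic signal can be recovered from moments of low order, so that many weak data sets can replace a strong one (Perry et al., 2019). We begin by showing that this fails for rough functions under bi-Lipschitz transformations. The mean function is non-random in this section.

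Fix $H\in(0,1)$. Write $[u]=\sup_{s\ne t}|u(s)-u(t)|/|s-t|^H$ and $\operatorname{osc}_Ju=\sup_Ju-\inf_Ju$. Call $f$ *$K$-rough* if $[f]\le K$ and $\operatorname{osc}_Jf\ge|J|^H/K$ for every interval $J\subset[0,1]$.

For a closed set $F$ with $\{0,1\}\subset F\subset[0,1]$, let $B_F$ be the set of functions $u$ that vanish on $F$ and satisfy $[u]\le1$. Let $\mathbb G_F(\beta)$ be the set of increasing bijections of $[0,1]$ that fix each point of $F$ and have difference quotients between $\exp(-\beta)$ and $\exp(\beta)$.

**Theorem 2.1.** *For each integer $r\ge0$ there is a constant $C=C(r,H)$ with the following property. Let $K\ge2$, $0<\beta\le1$ and $N\ge1$. Suppose $f$ is $K$-rough, $F$ is as above, and $Q(y)$ is a polynomial of degree at most $r$ in $y(1/N),\dots,y(N/N)$. Then*
$$
\sup_{u\in B_F}|Q(f+u)|\le\big(K\beta^{-1}\log 3N\big)^C\sup_{g\in\mathbb G_F(\beta)}|Q(f\circ g)|.
$$

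A time transformation preserves the height of every peak, and the addition of $u$ does not. The theorem says that polynomials of bounded degree can make almost no use of this difference. The next theorem gives the statistical consequence.

**Theorem 2.2.** *Fix $A,\kappa,\sigma>0$ and $\beta\in(0,1]$. Let $n$ be sufficiently large, depending on these constants and $H$, and put $h=n^{-1/(2H+1)}$ and $\varrho=n^{-\log n}$. Suppose $f$ is continuous on $[0,1]$, $v$ is continuous on a closed interval $I\subset[0,1]$, and the following hold.*

- **B1** *$(\log n)^{-A}|J|^H\le\operatorname{osc}_Jf\le(\log n)^A|J|^H$ for all intervals $J$ with $|J|\ge\varrho$.*
- **B2** *$\operatorname{osc}_Jv\le n^{-\kappa}\max(|J|,\varrho)^H$ for all intervals $J\subset I$.*
- **B3** *$v$ vanishes at the endpoints of $I$, and somewhere in every closed subinterval of length $n^{-\kappa}h$.*

*Then for each $N\le n$ there are random increasing bijections $g$ and $\tilde g$ of $I$ such that the laws of*
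$$
\big(f(g(j/N))+\epsilon_j\big)_{j/N\in I}\quad\text{and}\quad\big((f+v)(\tilde g(j/N))+\epsilon_j\big)_{j/N\in I}
$$
*are within total variation distance $n^{-A}$. Here the $\epsilon_j$ are independent $N(0,\sigma^2)$ variables, independent of $g$ and $\tilde g$. Both maps have difference quotients between $\exp(-\beta)$ and $\exp(\beta)$, and move no point by more than $h$.*

As an example, let $b=n^{-\kappa}h/2$, and suppose $f$ satisfies B1 and attains its maximum at $t_0\in[b,1-b]$. The perturbation $v(t)=n^{-\kappa}(b-|t-t_0|)_+^H$ raises the maximum by a constant times $n^{-\kappa(1+H)}h^H$. By Theorem 2.2, even $n^{A-1}$ suitably misaligned data sets of size $n$ cannot detect this change. On the other hand, local averaging of just one of them gives the maximum to within $h^H$ times a power of $\log n$.

## 3 Estimation of Mean Function

Put $h=n^{-1/(2H+1)}$ and $\delta(x)=x(h/x)^{H/(2H+1)}$. Let $\ell$ be the largest $x\in[h,1]$ for which $n_1x\,\delta(x)^{2H}\le1$. Write $\delta=\delta(\ell)$ and $w=\delta^2/\ell$. Direct calculation gives
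$$
h\le w\le\delta\le\ell,\qquad\delta=\sqrt{\ell w}=\ell(h/w)^H,\qquad\delta^{2H}=\rho.\tag{4}
$$

If $n_1=n$, we average the first data set over $\lceil1/h\rceil$ equal bins, using zero for empty bins. Otherwise we label the data sets so that $n_2=n$, and use only the first two. We call $0,1/n,\dots,1$ the grid points. The estimator has three stages.

*Smoothing.* At each grid point $s$, let $\hat f(s)$ be the average of the $y_{2j}$ with $|j/n-s|\le h$. Interpolate linearly between grid points.

*Dating.* The truncated variation (Łochowski, 2008) of $f$ on an interval $J$, at level $c>0$, is
$$
V_c(f;J)=\sup\sum_i\big(|f(x_i)-f(x_{i-1})|-c\big)_+ .
$$
The supremum is over finite increasing sequences in $J$. This quantity is unaffected by time transformations. Its connection with the duration of a fractional Brownian path is used by Picard (2008) and Das et al. (2023).

Let $c_H=\lim_{T\to\infty}EV_1(m;[0,T])/T$, which is positive and finite, and let $p=\lfloor1/(2-2H)\rfloor$. Let $\gamma_0,\dots,\gamma_p$ solve the Vandermonde system
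$$
\sum_i\gamma_i=1,\qquad\sum_i\gamma_i2^{iq(1-H)}=0\quad(1\le q\le p).\tag{5}
$$
These weights remove the effect of long memory. Define
$$
\mathcal T_\lambda(f;J)=c_H^{-1}\sum_{i=0}^p\gamma_i\,(2^i\lambda)^{1-H}\,V_{(2^i\lambda)^H}(f;J).
$$
We estimate the elapsed time $g_2(s')-g_2(s)$ by $\hat T(s,s')=\mathcal T_\lambda(\hat f;[s,s'])$, with $\lambda=w(\log n)^{2/H}$.

*Anchoring.* Divide $[0,1]$ into $\lceil1/\ell\rceil$ equal blocks, and consider a block $I$ with left endpoint $t_I$. Each pair of grid points $a\le a'$ gives a candidate function $m_{a,a'}$ on $I$. Its value at $t$ is $\hat f(s)$, truncated to $[-\log n,\log n]$, where $s$ is the first grid point of $[a,a']$ that minimizes $|t_I+\hat T(a,s)-t|$.

If $\ell=1$, set $\hat m=m_{0,1}$. Otherwise, let $\hat m$ on $I$ be the candidate that minimizes $\sum_{t_j\in I}(y_{1j}-m_{a,a'}(t_j))^2$.

In Section 4 we bound the risk of $\hat m$ and show that no estimator has a better exponent. Section 5 contains some remarks, and the proofs are in the Appendix.

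## 4 Large sample results

### 4.1 Rate of convergence of the proposed estimator

**Theorem 4.1.** *Suppose the following assumptions hold for model (1).*

- **A1** *$m$ is a fractional Brownian motion with $m(0)=0$ and $E(m(t)-m(s))^2=|t-s|^{2H}$, where $H\in(0,1)$ is known.*
- **A2** *The $t_j$ are uniform on $[0,1]$, and the $\epsilon_{ij}$ are $N(0,\sigma^2)$ with $\sigma>0$ fixed. They are independent of each other, of $m$ and of the $g_i$.*
- **A3** *$g_2,\dots,g_k$ range over $\mathbb G$, with $L>1$ fixed.*

*Then there is $C=C(H,L,\sigma)$ such that, for all $n\ge C$, the estimator of Section 3 satisfies*
$$
E\Big[\sup_{g_2,\dots,g_k\in\mathbb G}E_{m,g}\int_0^1(\hat m-m)^2\Big]\le\rho\,(\log n)^C.
$$

The relations (4) explain the rate. Over a period of length $\ell$, the clock has a random error of about $\sqrt{\ell w}$, and a bias of at most about $\ell(h/w)^H$ caused by the noise. Both equal $\delta$. A dating error $\delta$ costs $\delta^{2H}$ in squared error, and resetting the clock once in every block costs $1/(n_1\ell)$.

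### 4.2 Best possible improvement due to additional data

The estimator ignores all but two data sets and makes no attempt to correct the bias of the clock. The next theorem shows that neither omission affects the exponent.

**Theorem 4.2.** *Suppose A1–A3 hold, and fix $A,\kappa>0$. There is $n_0=n_0(H,L,\sigma,A,\kappa)$ such that $R\ge\rho\,n^{-\kappa}$ whenever $n\ge n_0$ and $k\le n^A$.*

For the dated data set alone, (3) reduces to $n_1^{-2H/(2H+1)}$. Hence, for $k\le n^A$, pooling improves the exponent exactly when some misaligned data set is polynomially denser than the dated one.

For Brownian motion,
$$
\rho=\min\{n_1^{-3/7}n^{-1/14},\ n^{-1/8}\}.
$$
With $n=n_1^2$, for instance, pooling lowers the risk from about $n_1^{-1/2}$ to about $n_1^{-4/7}$. Knowledge of the transformation would give order $n_1^{-1}$. When $n\ge n_1^8$, the dated data set no longer affects the exponent.

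The same arguments determine how well a record can be dated with no dated observations.

**Theorem 4.3.** *Suppose A1–A3 hold, $n_1=0$, $n_2=n$, and $k\le n^A$ for a fixed $A$. Then, as $n\to\infty$,*
$$
\inf_{\hat g}E\Big[\sup_{g_2,\dots,g_k\in\mathbb G}E_{m,g}\|\hat g-g_2\|_\infty^2\Big]=n^{-2H/(2H+1)^2+o(1)}.
$$

## 5 Concluding remarks

Under A1–A3, with polynomially many data sets, the exponent of the risk depends only on the sizes of the dated data set and of the densest one. By this criterion, extra undated measurements are better spent on one core than spread over many.

The bounds differ by a factor $n^{o(1)}$. They therefore allow constant or logarithmic gains from data sets of comparable size, such as the gain in the simulations of Bhaumik and Sengupta (2017). We have also taken the index and scale of $m$ as known, and have not studied finite-sample performance.

The lower bounds use transformations that depend on the whole path. They are not claimed for transformations that are independent of it, and the distinction matters. For Brownian motion, Theorem 4.3 gives a dating error of about $n^{-1/8}$, whereas a regular non-anticipating time change can be estimated at a given point with error of order $n^{-1/4}$ (Zhang, 2006).

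## A Appendix: Proofs of theoretical results

Constants $C,c>0$ may change from line to line. They depend only on the parameters fixed in the statement being proved. For a centered continuous Gaussian process $X$, write
$$
\|X\|_*=\sup_{s\ne t}\{E(X(t)-X(s))^2\}^{1/2}/|t-s|^H .
$$
We use the following two bounds, valid for every interval $J$ and $x>0$:
$$
P\big(\operatorname{osc}_JX>x\|X\|_*|J|^H\big)\le C\exp(-cx^2),\qquad
P\big(\operatorname{osc}_Jm\le|J|^H/x\big)\le C\exp(-cx^{1/H}).\tag{6}
$$
The first follows from the inequalities of Dudley and Borell (Adler and Taylor, 2007). The second is the small ball estimate for fractional Brownian motion (Monrad and Rootzén, 1995). A union bound over dyadic intervals makes them uniform over intervals of at least a given length.

**Proof of Theorem 2.1.** Put $\Lambda=K\beta^{-1}\log3N\ge2$. In this proof, $x\lesssim y$ means $x\le\Lambda^Cy$ with $C=C(r,H)$. Call $u$ *admissible* if it vanishes on $F$ and $[u]\lesssim1$.

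For $g\in\mathbb G_F(1)$, the function $f\circ g$ is $3K$-rough and $f\circ g-f$ is admissible. The parameters $\beta$ add under composition. We also use the following fact.

> **(P)** If $P$ has degree at most $r$ and $|P|\lesssim1$ on $f+B_F$, then $|D^jP(f)[u_1,\dots,u_j]|\lesssim1$ for all admissible $u_1,\dots,u_j$.

Indeed, $P(f+\sum x_iu_i)$ is bounded on a cube of side $\Lambda^{-C}$, and this bounds its coefficients.

We argue by induction on $r$, the case $r=0$ being trivial. By homogeneity, assume that $|Q(f\circ g)|\le1$ for all $g\in\mathbb G_F(\beta)$.

*Step 1: disjoint perturbations interact weakly.* We claim that
$$
|D^2Q(y)[u,v]|\lesssim1\quad\text{if }y\in f+B_F,\ \ u,v\in B_F\ \text{ and }\ uv\equiv0.\tag{7}
$$
Let $F_u$ and $F_v$ be the zero sets of $u$ and $v$. Fix $f_0=f\circ g_0$ with $g_0\in\mathbb G_F(\beta/3)$. Maps $g_1\in\mathbb G_{F_u}(\beta/3)$ and $g_2\in\mathbb G_{F_v}(\beta/3)$ move disjoint sets, so
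$$
f_0\circ g_1\circ g_2=f_0\circ g_1+f_0\circ g_2-f_0 .
$$
The polynomial
$$
P(y,z)=Q(y+z-f_0)-Q(y)-Q(z)+Q(f_0)
$$
therefore satisfies $|P(f_0\circ g_1,f_0\circ g_2)|\le4$. It has degree at most $r-1$ in each argument.

Apply the induction hypothesis in $y$ with the set $F_u$, and then in $z$ with the set $F_v$. This gives $|P(f_0+xu,f_0+x'v)|\lesssim1$ for $|x|,|x'|\le1$. The coefficient of $xx'$ is $D^2Q(f_0)[u,v]$, so $|D^2Q(f\circ g_0)[u,v]|\lesssim1$ for every $g_0$. A third application of the induction hypothesis, to $y\mapsto D^2Q(y)[u,v]$, proves (7).

*Step 2: $Q$ is nearly a sum of univariate polynomials.* This step is an approximate version, for Hölder functions, of the diagonal representation of orthogonally additive polynomials (Benyamini, Lassalle and Llavona, 2006).

Let $e=\operatorname{dist}(\cdot,F)^H$, which belongs to $B_F$. For $u\in B_F$ we have $|u|\le e$, and we put $\tilde u=u/e$ off $F$. Expressions such as $e\varphi(\tilde u)$ and $uv/e$ are set to zero on $F$.

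Suppose $\varphi$ is bounded by $M$ and is $M$-Lipschitz. Then $e\varphi(\tilde u)\in3MB_F$, because the partial derivatives of $(x,y)\mapsto y\varphi(x/y)$ are bounded by $M$ and $2M$ on the convex cone $|x|\le y$. In the same way, $uv/e\in3B_F$ for $u,v\in B_F$.

Fix $y\in f+B_F$ and let $T=D^2Q(y)$. Its entries $T_{st}$ are indexed by the set $X$ of points $j/N$ outside $F$. By symmetry,
$$
T[u^2/e,e]-T[u,u]=\tfrac12\sum_{s\ne t}T_{st}\,e(s)e(t)\,(\tilde u(s)-\tilde u(t))^2.\tag{8}
$$
Let $\varphi_\pm(x)=(\pm\sin x-\frac12)_+$, and let $\Theta(z)$ be the average of $\varphi_+(x+z)\varphi_-(x)$ over $x\in[0,2\pi]$. The function $\Theta$ is even, bounded, nonnegative and not identically zero, and it vanishes on $[-1,1]$. By scaling, there is $c_0>0$ such that
$$
c_0z^2=\int_0^2\lambda\,\Theta(z/\lambda)\,d\lambda\qquad(|z|\le2).
$$
Thus (8) is a constant times $\int_0^2\lambda S(\lambda)d\lambda$, where
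$$
S(\lambda)=\sum_{s\ne t}T_{st}\,e(s)e(t)\,\Theta\big((\tilde u(s)-\tilde u(t))/\lambda\big).
$$

We bound $S$ in two ways. First, $S(\lambda)$ is the average over $x$ of
$$
T\big[e\varphi_+(x+\tilde u/\lambda),\ e\varphi_-(x+\tilde u/\lambda)\big].
$$
The two arguments lie in $(3/\lambda)B_F$ and have product zero. Hence $|S(\lambda)|\lesssim\lambda^{-2}$ by (7).

Second, apply (7) to the bumps $(d_s-|\cdot-s|)_+^H$, where $d_s=\min\{\operatorname{dist}(s,F),1/(2N)\}$. This gives $|T_{st}|e(s)e(t)\lesssim N^2$ for $s\ne t$, and hence $|S(\lambda)|\lesssim N^4$.

Since $\int_0^2\lambda\min(\lambda^{-2},N^4)d\lambda\lesssim1$, the expression (8) is $\lesssim1$ in absolute value. By polarization,
$$
|D^2Q(y)[u,v]-D^2Q(y)[uv/e,e]|\lesssim1\qquad(y\in f+B_F;\ u,v\in B_F).
$$

Now apply (P) to this difference as a polynomial in $y$. For admissible arguments, $D^jQ(f)[u_1,\dots,u_j]$ changes by $\lesssim1$ when $(u_1,u_2)$ is replaced by $(u_1u_2/e,e)$. After $j-1$ replacements, $D^jQ(f)[u,\dots,u]$ becomes $D^jQ(f)[u^je^{1-j},e,\dots,e]$, which is linear in the values $u(s)^j$. Taylor's formula therefore gives univariate polynomials $q_s$ of degree at most $r$ such that
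$$
|Q(y)-Q^*(y)|\lesssim1\ \text{ whenever $y-f$ is admissible},\qquad Q^*(y)=Q(f)+\sum_{s\in X}q_s(y(s)).\tag{9}
$$

*Step 3: $Q$ is bounded at locally smooth functions.* Let $F'\supset F$ be closed, and put $\omega=\operatorname{dist}(\cdot,F')$. Suppose that $a=f$ on $F'$, that $[a]\lesssim1$, and that $a$ is locally Lipschitz off $F'$ with $|a'|\lesssim\omega^{H-1}$. We claim that $|Q(a)|\lesssim1$.

By (9), it is enough to find a signed measure $\nu$ on $\mathbb G_{F'}(\beta)$, with mass one and total variation $\lesssim1$, such that
$$
\int q(f(g(s)))\,d\nu(g)=q(a(s))\qquad(s\notin F',\ \deg q\le r).\tag{10}
$$
The same identity is automatic for $s\in F'$, so that $Q^*(a)=\int Q^*(f\circ g)\,d\nu$.

For $s\notin F'$, let $J_s$ be the interval with centre $s$ and length $\beta\omega(s)/2$. Put $z_s(t)=(f(t)-a(s))/\omega(s)^H$. On $J_s$ we have $|z_s|\lesssim1$ and, by roughness, $\operatorname{osc}z_s\gtrsim1$.

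Let $q$ have degree at most $r$ and a coefficient vector of unit length. By Lagrange interpolation, $|q(z_s)|\gtrsim1$ somewhere in $J_s$. By Hölder continuity, the same holds on a subinterval of relative length $\gtrsim1$. Consequently the matrix
$$
G_s=\Big(|J_s|^{-1}\int_{J_s}z_s(t)^{i+j}dt\Big)_{0\le i,j\le r}
$$
satisfies $\|G_s^{-1}\|\lesssim1$. Put $p_s(t)=|J_s|^{-1}\sum_j(G_s^{-1})_{0j}z_s(t)^j$. Then $\int_{J_s}z_s^ip_s$ equals one for $i=0$ and zero for $1\le i\le r$. That is,
$$
\int_{J_s}q(f(t))\,p_s(t)\,dt=q(a(s))\qquad(\deg q\le r).\tag{11}
$$

For $x\in[0,1]$, let $\Psi_s(x)$ be the integral of $p_s$ over the initial fraction $x$ of $J_s$. Then $\Psi_s(0)=0$, $\Psi_s(1)=1$ and $|\partial_x\Psi_s|\lesssim1$. Moreover, $|\partial_s\Psi_s|\lesssim1/\omega(s)$. The reason is that $s$ enters $G_s$ and $\Psi_s$ only through $a(s)$, $\omega(s)$ and the limits of integration, so $f$ is never differentiated.

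For a suitable $\zeta=\Lambda^{-C}$, the function $\Phi_s(x)=(1-\zeta)x+\zeta\Psi_s(x)$ is thus a distribution function with $\partial_x\Phi_s\ge\frac12$ and $|\partial_s\Phi_s|\le1/(4\omega(s))$. With $U$ uniform on $[0,1]$, define
$$
g(s)=s+\tfrac14\beta\,\omega(s)\,\big(2\Phi_s^{-1}(U)-1\big)
$$
off $F'$, and $g(s)=s$ on $F'$. Since $|\partial_s\Phi_s^{-1}|\le1/(2\omega(s))$, the function $g-\mathrm{id}$ is $\beta/2$-Lipschitz. Hence $g\in\mathbb G_{F'}(\beta)$.

Let $\pi_\zeta$ be the law of $g$, and let $\pi_0$ be the law obtained with $\zeta=0$. Under $\nu=\{\pi_\zeta-(1-\zeta)\pi_0\}/\zeta$, the value $g(s)$ has signed density $p_s$. So (11) gives (10).

*Step 4: summation over scales.* Let $F_0=F$. Obtain $F_{l+1}$ from $F_l$ by adding, in each complementary interval that meets $X$, a median of the points of $X$ in that interval. After at most $C\log3N$ steps, $X\subset F_l$.

Let $S_ly$ equal $y$ on $F_l$ and be affine on each complementary interval. Then $[S_ly]\le3[y]$, and the slope on an interval of length $d$ is at most $[y]d^{H-1}$ in absolute value.

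Fix $z\in f+B_F$ and put $z_l=S_{l+1}z-S_lz$. This function vanishes on $F_l$. Every complementary interval of $F_{l+1}$ has an endpoint in $F_l$, so $|z_l'|\lesssim\operatorname{dist}(\cdot,F_l)^{H-1}$.

For $g\in\mathbb G_F(\beta/2)$, apply Steps 1–3 with $f\circ g$ and $\beta/2$ in place of $f$ and $\beta$, and with $F'=F_l$. They bound both terms of
$$
P_l(y)=Q(S_ly+z_l)-Q(S_ly)
$$
at $y=f\circ g$. On functions that agree with $f$ on $F$, $P_l$ is a polynomial of degree at most $r-1$ in the values on $X$. By induction, $|P_l(z)|\lesssim1$.

Finally, $Q(z)=Q(S_0f)+\sum_lP_l(z)$, and $|Q(S_0f)|\lesssim1$ by Step 3. This completes the induction. ∎

**Proof of Theorem 2.2.** The use of polynomial duality to construct indistinguishable mixtures follows Lepski, Nemirovski and Spokoiny (1999).

By B3, finitely many zeros of $v$ cut $I$ into cells of length at most $2n^{-\kappa}h$. We choose the maps independently on different cells, fixing their endpoints. Observations at these endpoints have the same law in both models. At most $n$ cells have observations in their interiors. So it suffices to achieve distance $2\gamma$ on a single cell, where $\gamma=n^{-A-2}$. If the cell is shorter than $\varrho$, the identity maps do this by B2. Otherwise, let $F$ be the complement in $[0,1]$ of the open cell.

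We first modify the functions at scales below $\varrho$. Put $K=(\log n)^A$. Let $\bar f$ and $\bar v$ be polygonal interpolants of $f$ on $[0,1]$ and of $v$ on the cell, with mesh lengths in $[\varrho,2\varrho]$. Extend $\bar v$ by zero. Then $[\bar f]\le3K$ and $\bar v\in3n^{-\kappa}B_F$.

Let $\mathcal W$ be a Weierstrass function that is bounded, has $[\mathcal W]<\infty$, and satisfies $\operatorname{osc}_J\mathcal W\ge c|J|^H$ for $|J|\le1$ (Falconer, 2003, Example 11.3). Set
$$
f^*=\bar f+K^2\varrho^H\mathcal W(\cdot/\varrho).
$$
For $|J|\le\varrho$ we have $\operatorname{osc}_Jf^*\ge|J|^H$. For $|J|^H\ge K^4\varrho^H$, B1 gives $\operatorname{osc}_Jf^*\ge|J|^H/(2K)$. For intermediate lengths, $\operatorname{osc}_Jf^*\ge\varrho^H\ge K^{-4}|J|^H$. Hence $f^*$ is $K^4$-rough.

Replacing $(f,v)$ by $(f^*,\bar v)$ changes each mean by at most $K^3\varrho^H$, and so changes the laws by less than any power of $n$. We make this replacement and keep the notation $(f,v)$.

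Consider the laws of the observations in the cell with means $f\circ g$, and those with means $(f+v)\circ g$, for $g\in\mathbb G_F(\beta)$. Suppose the convex hulls of these two families are at distance more than $\gamma$. By the Hahn–Banach theorem, some test has a power function $\Phi$ satisfying
$$
\sup_g\Phi(f\circ g)+\gamma\le\inf_g\Phi((f+v)\circ g).
$$

Since $nh^{2H+1}=1$, all these mean vectors lie within Euclidean distance $(\log n)^Cn^{-H\kappa}$ of one constant vector. The $j$th derivative of a Gaussian power function in a unit direction is at most $\sqrt{j!}\,\sigma^{-j}$ in absolute value, in every dimension. Hence a Taylor polynomial of some fixed degree $r=r(A,\kappa,H)$ approximates $\Phi$ to within $\gamma/4$ at these vectors. Subtracting a constant, we obtain a polynomial $Q$ with
$$
-2\le Q(f\circ g)\le-\gamma/2,\qquad Q((f+v)\circ g)\ge0\qquad(g\in\mathbb G_F(\beta)).\tag{12}
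$$

Fix an integer $q>2(A+2)/\kappa$. For $0\le j\le q$, let $M_j$ be the supremum of $|Q(f\circ g)|$ over $\mathbb G_F(j\beta/q)$. If $j<q$ and $g$ is in this class, Theorem 2.1 gives $|Q|\le(\log n)^CM_{j+1}$ on $f\circ g+B_F$. Also, $v\circ g\in9n^{-\kappa}B_F$. Restricting $Q$ to the line through $f\circ g$ in the direction $v\circ g$, and using (12), we get
$$
|Q(f\circ g)|\le Q((f+v)\circ g)-Q(f\circ g)\le n^{-\kappa/2}M_{j+1}.
$$
Thus $M_j\le n^{-\kappa/2}M_{j+1}$. It follows that $\gamma/2\le M_0\le2n^{-q\kappa/2}$, which is false for large $n$. ∎

**Proof of Theorem 4.1.** If $n_1=n$, the bin averages have risk at most $C\{h^{2H}+(nh)^{-1}\}\le C\rho$. So assume $n_2=n$, and write $g=g_2$.

The definition of truncated variation gives, for $s\le t\le u$,
$$
V_c(f\circ g;J)=V_c(f;g(J)),\qquad 0\le V_c(f;[s,u])-V_c(f;[s,t])-V_c(f;[t,u])\le c.\tag{13}
$$
If $\|\tilde f-f\|_\infty\le\varepsilon\le c/8$, then $V_{c+2\varepsilon}(f)\le V_c(\tilde f)\le V_{c-2\varepsilon}(f)$. Since $V_c$ is convex and nonincreasing in $c$, it follows that
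$$
|V_c(\tilde f;J)-V_c(f;J)|\le16(\varepsilon/c)V_{c/2}(f;J).\tag{14}
$$

For $0<\alpha<H$ we have $V_c(m;[0,1])\le c^{1-1/\alpha}M_\alpha^{1/\alpha}$, where $M_\alpha$ is the $\alpha$-Hölder constant of $m$ on $[0,1]$. So $V_c(m;[0,1])$ has all moments. By (13) and Fekete's lemma, $0<c_H<\infty$, and for fixed $c$,
$$
\{EV_c(m;[0,T])^4\}^{1/4}\le C(T+1),\qquad|EV_1(m;[0,T])-c_HT|\le1.\tag{15}
$$

Put $K=\log n$. Consider the event that $|m(t)-m(s)|\le K\max(|t-s|,1/n)^H$ for all $s,t$, and that every error average occurring in $\hat f$ is at most $Kh^H$ in absolute value. This event does not involve $g$. Its complement has probability smaller than any power of $n$, and contributes $O(1/n)$ to the risk because $|\hat m|\le K$. On the event, for every $g\in\mathbb G$,
$$
\|\hat f-m\circ g\|_\infty\le\varepsilon:=CKh^H\le\lambda^H/8.
$$

Fix a block $I$. By (13) and (14), whenever $s\le s'$ and $g(s),g(s')\in I$,
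$$
|\hat T(s,s')-(g(s')-g(s))|\le Z_I,\tag{16}
$$
where
$$
Z_I=\sup_{J\subset I}\big|\mathcal T_\lambda(m;J)-|J|\big|+C\varepsilon\lambda^{1-2H}V_{\lambda^H/2}(m;I).
$$
The variable $Z_I$ depends on $m$ alone. Apply self-similarity, (15) and Lemma A.1 below, with $T=\ell/\lambda+2$. By (4),
$$
EZ_I^2\le C\lambda^2T\log^4T+C\varepsilon^2\lambda^{-2H}(\lambda T)^2\le\delta^2(\log n)^C.\tag{17}
$$

Let $a$ and $a'$ be the first and last grid points that $g$ maps into $I$. For grid points $s\in[a,a']$, the estimated date $t_I+\hat T(a,s)$ is within $Z_I+L/n$ of $g(s)$. Every $t\in I$ is within $L/n$ of some such $g(s)$. So the point $s$ selected for $t$ satisfies $|g(s)-t|\le2Z_I+3L/n$, and
$$
\sup_I|m_{a,a'}-m|\le\varepsilon+K(2Z_I+3L/n)^H.\tag{18}
$$
The right side does not involve $g$. By (17), its mean square is at most $\rho(\log n)^C$. This proves the theorem when $\ell=1$.

Now suppose $\ell<1$, so that $1/(n_1\ell)=\rho$. Condition on $m$ and the second data set, and write $\|\cdot\|_I$ for the $L^2(I)$ norm. For a candidate $m+\Delta$ we have $|\Delta|\le2K$. Put
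$$
U_j=1_I(t_j)\{\Delta(t_j)^2-2\epsilon_{1j}\Delta(t_j)\},\qquad x=(4\sigma^2+2K^2)^{-1}.
$$
Integrating first over the error gives
$$
E\exp(-xU_j)\le E\exp\{-x1_I(t_j)\Delta(t_j)^2/2\}\le\exp(-x\|\Delta\|_I^2/4).
$$
There are at most $(n+1)^2$ candidates. So the expected maximum of $n_1\|\Delta\|_I^2/4-\sum_jU_j$ over the candidates is at most $2x^{-1}\log(n+1)$. Since $\hat m$ minimizes $\sum_jU_j$, its conditional risk on $I$ is at most
$$
4\min_{a,a'}\|m_{a,a'}-m\|_I^2+C(\log n)^3/n_1.
$$
Summing over the blocks and using (18) completes the proof. ∎

In the next two lemmas, $m$ is defined on the whole real line, and $m_x=m(x+\cdot)-m(x)$.

**Lemma A.1.** *For $T\ge2$, we have $E\sup_J\big|\mathcal T_1(m;J)-|J|\big|^2\le CT\log^4T$, the supremum being over intervals $J\subset[0,T]$.*

**Proof.** We first show that truncated variation forgets the past. Suppose $f$ is continuous and $\operatorname{osc}_{J_0}f\ge1$. We claim that, for $[s,t]\supset J_0$, the quantity $V_1(f;[s,t])$ is the sum of a function of $s$ and a function of $t$.

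Recording the signs of the increments that are counted, we can write
$$
V_1(f;J)=\sup_\varsigma\Big\{\int\varsigma\,df-\tfrac12\int|d\varsigma|\Big\}.
$$
Here $\varsigma$ runs over step functions on $\mathbb R$ that take values in $\{-1,0,1\}$ and vanish off $J$.

Choose $[x_1,x_2]\subset J_0$ on which $f$ changes by exactly one and stays between its end values. By symmetry and addition of a constant, assume $f(x_1)=-\frac12$ and $f(x_2)=\frac12$. Summation by parts shows that $[x_1,x_2]$ contributes at most $\frac12\{\varsigma(x_1-)+\varsigma(x_2+)\}$, with equality if $\varsigma=1$ inside it. We may therefore fix $\varsigma=1$ there. The optimizations on the two sides then separate, which proves the claim.

Put $T_0=1+\log^2T$ and
$$
\Gamma(f)=V_1(f;[-T_0,1])-V_1(f;[-T_0,0]).
$$
By (13) and (15), $E\Gamma(m)^4\le C$. By (6), outside an event of probability $CT\exp(-cT_0)$, $m$ oscillates by at least one on every subinterval of $[-T_0,T]$ of length $T_0$.

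In that case the claim gives $\Gamma(m_x)=U(x+1)-U(x)$ for $0\le x\le T$, where $U(x)=V_1(m;[-T_0,x])$. Hence, for $0\le t\le T$,
$$
\Big|V_1(m;[0,t])-\int_0^t\Gamma(m_x)dx\Big|\le V_1(m;[0,1])+V_1(m;[t,t+1])+3.
$$
Using the fourth moment bounds on the exceptional event, we find that the left side has a bounded second moment.

Let $D_bf=b^{-H}f(b\,\cdot)$ and $G=c_H^{-1}\sum_i\gamma_i\,\Gamma\circ D_{2^i}$. By self-similarity, $\mathcal T_1(m;[0,t])-\int_0^tG(m_x)dx$ has a bounded second moment. The functional $G$ depends on the increments in an interval of length $2^p(T_0+1)$.

We have $D_b(m+\mu\,\mathrm{id})=D_bm+\mu b^{1-H}\mathrm{id}$. So, by (5), the derivatives of orders $1,\dots,p$ of $\mu\mapsto EG(m+\mu\,\mathrm{id})$ vanish at zero. Lemma A.2, after rescaling, gives $\operatorname{Var}\int_0^tG(m_x)dx\le CtT_0$. Together with (15), this yields
$$
E\big|\mathcal T_1(m;J)-|J|\big|^2\le C|J|\log^2T\qquad(1\le|J|\le T).
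$$

Bound a maximum by a sum. For each dyadic length in $[1,T]$, the largest squared error over dyadic intervals of that length then has mean at most $CT\log^2T$. By (15), the same holds over subintervals of the intervals $[j,j+1]$, $0\le j\le T$. Every $J$ is a union of at most $C\log T$ such pieces, and by (13) each junction adds a bounded error. The lemma follows. ∎

**Lemma A.2.** *Let $G(m)$ be a square integrable function of the increments of $m$ on $[0,1]$. Then $\mu\mapsto EG(m+\mu\,\mathrm{id})$ is analytic. If its derivatives of orders $1,\dots,p$ vanish at zero, then*
$$
\int_0^\infty|\operatorname{Cov}(G(m),G(m_t))|\,dt\le C(H)\,EG(m)^2.
$$

**Proof.** This is a Hermite rank argument in the manner of Breuer and Major (1983). Let $\mathcal H$ be the Gaussian space generated by the variables $X=\int\phi\,dm$, for step functions $\phi$ on $[0,1]$. Their variance is a constant times $\int|\hat\phi(\xi)|^2|\xi|^{1-2H}d\xi$.

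Extend $x^{j+1}/(j+1)$ from $[0,1]$ to a function supported in $[-1,2]$ with $C^2$ norm at most $C(j+1)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$
\Big|\int\phi(x)x^jdx\Big|\le C(j+1)\|X\|_{\mathcal H}.\tag{19}
$$
In particular, there is $\iota\in\mathcal H$ with $\langle\iota,X\rangle=\int\phi$.

For $t\ge3$, the covariance of $\int\phi_1dm$ and $\int\phi_2dm_t$ is
$$
H(2H-1)\iint\phi_1(x)\phi_2(y)(t+y-x)^{2H-2}dx\,dy.
$$
It defines an operator $\Sigma_t$ on $\mathcal H$ of norm at most one. Expand the kernel in powers of $(y-x)/t$ and apply (19). This gives, in operator norm,
$$
\Sigma_t=H(2H-1)t^{2H-2}\,\iota\otimes\iota+O(t^{2H-3}).
$$

Let $G=\sum_qI_q(G_q)$ be the Wiener chaos expansion (Janson, 1997). Then
$$
EG(m+\mu\,\mathrm{id})=\sum_q\mu^q\langle G_q,\iota^{\otimes q}\rangle,\qquad
\operatorname{Cov}(G(m),G(m_t))=\sum_{q\ge1}q!\,\langle G_q,\Sigma_t^{\otimes q}G_q\rangle.
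$$
The first formula proves analyticity, and shows that $G_q\perp\iota^{\otimes q}$ for $1\le q\le p$. The absolute covariance is therefore at most
$$
C\{t^{2H-3}+t^{-(p+1)(2-2H)}\}EG^2 .
$$
Both powers are integrable on $[3,\infty)$. For $t<3$ the absolute covariance is at most $EG^2$. ∎

**Proof of Theorem 4.2.** Put $d=n^{-\kappa}\delta$. We shall prove that $R\ge cd^{2H}=cn^{-2H\kappa}\rho$, which suffices because $\kappa$ is arbitrary.

Take $M=\lfloor1/\ell\rfloor$ consecutive blocks of length $\ell$, starting at zero. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[0.4,0.6]$ and equal to one on $[0.45,0.55]$. On each block $I$, set
$$
\tau(t)=t+d\,\chi((t-t_I)/\ell),
$$
and let $\tau(t)=t$ elsewhere. Then $|\tau'-1|\le Cd/\ell\to0$.

Take the paths $m^0,m^1$ of Lemma A.3 below, and hold them fixed. For $z\in\{0,1\}^M$, define a law $P_z$ of the data as follows. The mean function is $m^z$. The transformations are chosen independently across blocks and data sets, and equal the identity outside the good blocks.

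On a good block $I_i$, apply Theorem 2.2 to $f=m^1\circ\tau$ and $v=m^0-f$. Use $A+4$ in place of $A$, and $\beta=\min(1,\frac12\log L)$. Take the transformation $\tau\circ g$ if $z_i=1$, and $\tilde g$ if $z_i=0$. For large $n$, all the resulting transformations belong to $\mathbb G$.

Suppose $z$ and $z'$ differ only at a good block $I$. The laws of the misaligned data are then within distance $kn^{-A-4}$. For the dated data, (20) bounds the Kullback–Leibler divergence by
$$
\frac{n_1}{2\sigma^2}\|m^0-m^1\|_I^2\le Cn_1\ell d^{2H}(\log n)^6\le Cn^{-2H\kappa}(\log n)^6.
$$
So $P_z$ and $P_{z'}$ are within total variation distance $\frac12$ for large $n$.

We now use Assouad's argument. Since
$$
\|\hat m-m^0\|_I^2+\|\hat m-m^1\|_I^2\ge\tfrac12\|m^0-m^1\|_I^2,
$$
every estimator satisfies
$$
2^{-M}\sum_z\ \sup_gE_{m^z,g}\int_0^1(\hat m-m^z)^2\ \ge\ \tfrac18\sum_{I\text{ good}}\|m^0-m^1\|_I^2.
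$$
Take expectations over $(m^0,m^1)$. Each $m^z$ is a fractional Brownian motion, so the left side becomes the risk of $\hat m$ in (2). The right side becomes at least $cM\ell d^{2H}\ge cd^{2H}/2$. ∎

**Lemma A.3.** *In the notation of the preceding proof, for large $n$ there are continuous processes $m^0,m^1$, equal outside the interiors of the blocks, with the following properties.*

*(a) For each $z\in\{0,1\}^M$, the process $m^z$ that equals $m^{z_i}$ on block $I_i$, and their common value elsewhere, is a standard fractional Brownian motion.*

*(b) Each block $I$ is good with probability at least $\frac12$. Here "good" means that $f=m^1\circ\tau$ and $v=m^0-f$ satisfy B1–B3, with $4$ and $\kappa(1-H)/4$ in place of $A$ and $\kappa$, and that*
$$
c\,\ell d^{2H}\le\|m^0-m^1\|_I^2\le C\ell d^{2H}(\log n)^6.\tag{20}
$$

**Proof.** Put $\theta=n^{-\kappa(1-H)/2}$, $b=n^{-\kappa}h$ and $\eta=d/\ell$. By (4),
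$$
\eta\le\theta^2,\qquad\eta^2\ell/w\le\theta^4,\qquad\eta w^H=\theta^2b^H,\qquad b\le d,\qquad b\le\theta^2w.\tag{21}
$$

Let $W$ be a white noise on $\mathbb R\times(0,\infty)$. Let $\psi\ge0$ be a smooth nonzero function supported in $[-1,1]$. The Gaussian process
$$
m^1(t)=\iint a^{H-1}\Big\{\psi\Big(\frac{t-x}a\Big)-\psi\Big(\frac{-x}a\Big)\Big\}\,W(dx,da)\tag{22}
$$
is $H$-self-similar and has stationary increments. We normalize $\psi$ so that it is a standard fractional Brownian motion.

Measure time from the left endpoint of a given block. Let $a_0=\ell/100$ and $D=[0.1\ell,0.9\ell]\times(0,a_0]$. The noise in $D$ affects (22) only inside this block. Let $W_0$ be the noise outside the regions $D$ of all the blocks. We modify the noise in each $D$ in three steps, with independent auxiliary randomness for different blocks.

*Step 1: transporting the noise.* Define a white noise $W_1$ on $D$ by the isometry
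$$
\int_D\phi\,dW=\int_D\phi(\tau(x),a)\sqrt{\tau'(x)}\,dW_1 .
$$
Let $\bar m$ be given by (22) with $W_1$ in place of $W$ on $D$. On the block, put $r_0=m^1\circ\tau-\bar m$.

Apart from the factor $a^{H-1}$, the kernel of $r_0(t)$ is
$$
\psi\Big(\frac{\tau(t)-\tau(x)}a\Big)\sqrt{\tau'(x)}-\psi\Big(\frac{t-x}a\Big)\ \text{ on }D,\qquad
\psi\Big(\frac{\tau(t)-x}a\Big)-\psi\Big(\frac{t-x}a\Big)\ \text{ for }a>a_0,
$$
and zero elsewhere. In both cases its increment between two times $s,t$ in the block is at most $C\eta\min(1,|t-s|/a)$. For each $a$, this increment vanishes outside a set of $x$ of measure $Ca$. Squaring and integrating gives $\|r_0\|_*\le C\eta$. Also, $r_0$ is supported in $[0.38\ell,0.62\ell]$.

*Step 2: absorbing the low frequencies.* Let $a_j=\theta^ja_0$, and let $q$ be the first index with $a_q\le w$. Then $q$ is bounded by a constant, and $a_q\ge\theta w/100$. Define probability densities
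$$
\phi_j(t)=c_j\int_{a_j/2}^{a_j}a^{H-1}\psi(t/a)\,da,\qquad\text{where } c_j\le Ca_j^{-H-1}.
$$
Set $r_{j+1}=r_j-\phi_j*r_j$ for $0\le j\le q$. All these processes are supported in $[0.35\ell,0.65\ell]$. They satisfy
$$
\|r_j\|_*\le2^j\|r_0\|_*\le C\eta,\qquad Er_{j+1}(t)^2\le C\eta^2a_j^{2H},\qquad Er_0(t)^2\le C\eta^2\ell^{2H}.\tag{23}
$$

Put $W_2=W_1+\xi$, where
$$
\xi(x,a)=\sum_{j=0}^qc_j\,r_j(x)\,1_{[a_j/2,a_j]}(a).
$$
This shift adds $\sum_j\phi_j*r_j=r_0-r_{q+1}$ to $\bar m$. On the block, the path thus becomes $m^1\circ\tau-r_{q+1}$. By (21) and (23),
$$
E\|\xi\|_{L^2(D)}^2\le C\sum_{j=0}^qa_j^{-2H-1}\,\ell\,\eta^2(a_j/\theta)^{2H}\le C\theta^{-3}\eta^2\ell/w\le C\theta.
$$

The shift is linear in the noise. So $\xi=\mu+GW_1$, where $\mu$ depends only on $W_0$ and $G$ is a non-random Hilbert–Schmidt operator. They satisfy $E\|\mu\|^2+\|G\|_{HS}^2\le C\theta$.

Given $W_0$, the noise $W_2$ is Gaussian with mean $\mu$ and covariance $(1+G)(1+G)^*$. Its Kullback–Leibler divergence from white noise is at most $\frac12\|\mu\|^2+C\|G\|_{HS}^2$. Pinsker's inequality and maximal coupling, conditionally on $W_0$, give a white noise $W_3$ on $D$ that is independent of $W_0$ and satisfies
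$$
P(W_3\ne W_2)\le C\sqrt\theta .
$$

*Step 3: creating zeros.* On the strip $D\cap\{b/2\le a\le b\}$, replace $W_3$ by $\sqrt{1-\theta^2}\,W_3+\theta W'$, where $W'$ is a fresh white noise. Leave $W_3$ unchanged on the rest of $D$. Call the result $\widetilde W$. Define $m^0$ by (22), with $\widetilde W$ in place of $W$ in every region $D$.

Given $W_0$, the pairs $(W|_D,\widetilde W)$ are independent across blocks, and each member of a pair is a white noise. This proves (a).

For (b), let $Z$ and $Z'$ be the contributions of the strip to (22) under $W_1$ and $W'$. By (21), $\xi$ vanishes on the strip. So, when $W_3=W_2$, the function $v$ coincides on the block with the Gaussian process
$$
v_0+\theta Z',\qquad\text{where } v_0=-r_{q+1}-(1-\sqrt{1-\theta^2})Z.
$$
By (21) and (23), $\|v_0+\theta Z'\|_*\le C\theta$ and $Ev_0(t)^2\le C\theta^4b^{2H}$.

By (6), with probability tending to one, all intervals of length at least $\varrho/2$ satisfy
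$$
(\log n)^{-3}\le|J|^{-H}\operatorname{osc}_Jm^1\le(\log n)^3,
$$
and those inside the block also satisfy $\operatorname{osc}_Jv\le\theta(\log n)^2|J|^H$. This gives B1 and B2.

Next, consider points spaced $2b$ apart in $[0.1\ell+b,0.9\ell-b]$. With probability tending to one, $|v_0|\le\theta b^H$ at all of them. The values of $Z'/b^H$ at these points are independent centered normal variables with a fixed positive variance. Hence, with probability tending to one, $v$ takes both signs in every run of $\lceil\log^2n\rceil$ consecutive points.

Also, $v=0$ on the part of the block outside $[0.1\ell-b,0.9\ell+b]$. So $v$ has a zero in every subinterval of length $3b\log^2n$. This gives B3, and also
$$
\sup_I|v|\le C\theta b^H\log^4n=o(d^H).
$$

Finally, $m^0-m^1=(m^1\circ\tau-m^1)+v$. The upper bound in (20) follows from $|\tau-\mathrm{id}|\le d$.

For the lower bound, note that $m^1(\tau(t))-m^1(t)$ is $N(0,d^{2H})$ for every $t\in[0.45\ell,0.55\ell]$. Apply Markov's inequality to the measure of the set where this difference is small. For a small $c$, with probability at least $0.9$, its absolute value exceeds $cd^H$ on at least half of that interval. Since $\sup_I|v|=o(d^H)$, the lower bound in (20) follows. ∎

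**Proof of Theorem 4.3.** Here $\ell=1$ and $\delta=n^{-H/(2H+1)^2}$. For the upper bound, take $\hat g(s)=\hat T(0,s)$, truncated to $[0,1]$, and apply (16) and (17).

For the lower bound, use the laws $P_0$ and $P_1$ from the proof of Theorem 4.2, with $\kappa$ small enough that $d\ge4h$ for large $n$. When the single block is good, these laws are within total variation distance $\frac12$.

The maps of Theorem 2.2 move points by at most $h$. Hence $g_2(\frac12)\le\frac12+h$ under $P_0$, while $g_2(\frac12)\ge\frac12+d-h$ under $P_1$. The average of the two risks is therefore at least $cd^2$. Averaging over $(m^0,m^1)$ gives the lower bound $cn^{-2\kappa}\delta^2$, and $\kappa$ can be taken arbitrarily small. ∎
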